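# Complete Rules for Skipping Independence Tests in the Discovery of Direct Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

The direct causes of a model's predictions can be discovered by adjacency search, and Chen and Bhatia (2024) showed that marginal independences among the features allow some of its tests to be skipped. We determine exactly which tests can be skipped. Over positive distributions, their I-decomposability rule is complete: at every step of every run, each test that it leaves can go either way. Under weak faithfulness the rule is incomplete. We add one rule, which can save exponentially many tests, and prove that the two together are complete. We also characterize the possible Markov boundaries and minimal separators of an outcome. Finally, we show that minimality is essential. Once non-minimal separators are admitted, a single marginal independence among the features takes the inference of test results from polynomial time to undecidable.

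## 1 Introduction

Suppose that we observe the features $X$ and the prediction $Y$ of a black-box model and want to know which features the model uses. Chen and Bhatia (2024) call these features the *direct causes* of $Y$. They find them by adjacency search (Spirtes, Glymour, and Scheines 2000), which discards a feature $x$ once some set $Z$ makes it independent of $Y$. The search can take exponentially many tests. Their *I-decomposability rule* skips a test whenever $Z\cup\{x\}$ splits into two independent parts.

Which other tests can be skipped? To illustrate, suppose that a discarded feature $z$ is marginally dependent on $Y$, but independent of the set of all remaining features other than $x$. Then the model must use $x$, and all further tests on $x$ are unnecessary. We would like a list of such rules, together with a proof that none is missing.

Earlier work uses sound independence rules to deduce or correct test results (Bromberg and Margaritis 2009; Kim, Hwang, and Lee 2024), compares notions of redundant tests (Faller and Janzing 2025), and bounds the number of tests needed to learn a whole graph (Franquesa Monés, Zhang, and Uhler 2026). Complete rule sets are known for marginal statements (Geiger, Paz, and Pearl 1991) and for statements that mention every variable (Geiger and Pearl 1993). Sagiv and Walecka (1982) gave one for the database analogue of statements with a fixed target. Adjacency search combines marginal and fixed-target statements under positivity, a case that these results do not cover. Unrestricted implication is undecidable (Li 2022; Kühne and Yashfe 2022), but those proofs rely on functional dependencies and on statements with many different targets.

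We answer the question as follows.

- Two rules describe all constraints between the minimal separators of $Y$ and the marginal independences of the features (Theorem 7). For adjacency search, the I-decomposability rule alone is complete (Corollary 8).
- Under weak faithfulness, the assumption that makes the search correct, one further rule is needed and suffices (Corollary 11).
- For separators that need not be minimal, inference takes polynomial time if nothing is known about the features (Theorem 13). With one marginal independence it is undecidable (Theorem 14).

Section 2 fixes notation. Section 3 treats positive distributions, Section 4 weak faithfulness, and Section 5 non-minimal separators. Section 6 concludes, and the proofs are in the Appendix.

## 2 Technical Preliminaries

The set $X$ consists of $n$ features. Lowercase letters denote single features and uppercase letters denote sets. Variables have finitely many states unless we say otherwise, and the numbers of states are not fixed in advance. We write $\mathcal I(A,Z,B)$ if $A$ and $B$ are independent given $Z$. Tests are assumed to be exact.

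### 2.1 Markov Boundaries and Direct Causes

A distribution is *positive* if $\Pr(X)>0$.

**Definition 1.** For a positive distribution and $W\subseteq X$, the *Markov boundary* $\mathrm{MB}(W)$ is the set of features on which the function $\Pr(Y\mid W)$ depends.

This is the usual Markov boundary (Pearl 1988) of $Y$ when only $W$ is observed. An *outcome statement* has the form $\mathcal I(A,Z,Y)$ with $A\ne\emptyset$. It holds iff $\mathrm{MB}(Z\cup A)\subseteq Z$.

The direct causes are the members of $\mathrm{MB}(X)$ (Chen and Bhatia 2024). A set $Z$ is a *separator* for $x$ if $\mathcal I(x,Z,Y)$, and it is *minimal* if no proper subset is a separator. A positive distribution is *weakly faithful* if no direct cause has a separator.

### 2.2 I-Decomposability

**Definition 2.** A nonempty set of features is *I-decomposable* if it can be partitioned into two nonempty independent sets, and *connected* otherwise. A *connectivity structure* is a family $\mathcal K$ of nonempty subsets of $X$ that contains all singletons and the union of any two intersecting members. The *components* of $W$ are its maximal subsets in $\mathcal K$.

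The connected sets of any distribution form a connectivity structure. The components of $W$ partition $W$, and splitting $W$ repeatedly shows that they are mutually independent. Hence $\mathcal K$ encodes exactly the marginal independences among the features.

**Theorem 3** (Chen and Bhatia 2024). *If $\mathcal I(A,Z\cup W,Y)$ and $\mathcal I(A\cup Z,\emptyset,W)$, then $\mathcal I(A,Z,Y)$.*

In particular, $Z\cup\{x\}$ is connected whenever $Z$ is a minimal separator for $x$.

### 2.3 Adjacency Search

**Algorithm 1.** Adjacency search

```
1  C ← X;  d ← 0
2  while d < |C|
3     for every x ∈ C
4        for every Z ⊆ C∖{x} with |Z| = d
5           if Z ∪ {x} is I-decomposable, record (x,Z) as dependent
6           else if x is certified, record (x,Z) as dependent
7           else test I(x,Z,Y) and record the result
8           if (x,Z) is independent, remove x from C and go to the next x
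9     d ← d + 1
10 return C
```

The members of $C$ are the *candidates*. Line 6 is new and is explained in Section 4. Without it, this is the search of Chen and Bhatia, which returns the direct causes under weak faithfulness. Line 5 is sound because all proper subsets of $Z$ have already failed to separate $x$.

**Definition 4.** A *history* consists of a connectivity structure $\mathcal K$ and the records of an initial part of a run. The recorded answers are arbitrary, except that pairs with $Z\cup\{x\}\notin\mathcal K$ are recorded as dependent. A distribution *agrees* with the history if its connected sets are exactly $\mathcal K$ and all records are true. The next pair of the run is *redundant* for a class of distributions if all agreeing members of the class give it the same answer.

A sound rule based on the history can skip only redundant pairs. A set of rules is *complete* if it skips all of them.

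## 3 Complete Rules for Positive Distributions

To prove completeness, we need distributions that have prescribed independences and no others. We obtain them from rankings.

**Definition 5.** A *ranking* is an injective map $\rho$ from the subsets of $X$ to the positive integers. We write $c_\rho(W)$ for the subset of $W$ with the least rank.

**Theorem 6.** *(a) For every positive distribution, $\mathrm{MB}=c_\rho$ for some ranking $\rho$.*

*(b) Let $\rho$ be a ranking, and let $\mathcal K$ be a connectivity structure that contains every $W$ with $c_\rho(W)\ne W$. Then some positive distribution has $\mathrm{MB}=c_\rho$ and has exactly $\mathcal K$ as its connected sets. It can be chosen with a binary outcome and $2n$ states per feature.*

Taking $\mathcal K$ to be all nonempty sets shows that the Markov boundary maps of positive distributions are exactly the maps $c_\rho$. A classical relative is the theorem of Cover and Van Campenhout (1977) that feature subsets can be ordered by Bayes error in any way compatible with inclusion. Here we also prescribe exact independences, both for $Y$ and among the features.

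For a set $\mathcal F$ of pairs $(x,Z)$ with $x\notin Z$, draw an edge $(x,Z)\to(x',Z')$ whenever $Z\subseteq Z'\cup\{x'\}$.

**Theorem 7.** *Let $\mathcal K$ be a connectivity structure. Suppose that $\mathcal F$ contains no two pairs $(x,Z),(x,Z')$ with $Z\subsetneq Z'$. Some positive distribution with connected sets $\mathcal K$ has every pair of $\mathcal F$ as a minimal separator iff*

1. *$Z\cup\{x\}\in\mathcal K$ for all $(x,Z)\in\mathcal F$, and*
2. *all pairs on any directed cycle have the same set $Z$.*

*In that case, the distribution can be chosen to satisfy no other outcome statement.*

Condition 1 is the I-decomposability rule. Condition 2 is the form that the cycle rules of Sagiv and Walecka (1982) and Studený (1992) take under positivity. The theorem says that there is no third rule.

This applies to any search that considers $(x,Z)$ only after all proper subsets of $Z$ have failed. Such a search can skip a new pair exactly when adding it to the separators already found would violate one of the two conditions. Adjacency search never violates the second.

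**Corollary 8.** *In every history, the next pair $(x,Z)$ is redundant for positive distributions iff $Z\cup\{x\}$ is I-decomposable.*

Theorem 7 also gives an exact lower bound. Fix $\mathcal K$, and consider any deterministic procedure that tests outcome statements to decide whether some feature has a separator of size at most $d$. It must distinguish $\mathcal F=\emptyset$ from each admissible $\mathcal F=\{(x,Z)\}$ with $|Z|\le d$, and only one test does so. It therefore needs
$$\sum_{U\in\mathcal K,\ |U|\le d+1}|U|$$
tests in the worst case. Algorithm 1 never uses more than this through depth $d$.

## 4 Complete Rules under Weak Faithfulness

Under weak faithfulness, removed features are not direct causes. Their dependence on $Y$ must then be explained by the candidates.

**Definition 9.** For $z\notin S$, let $\Gamma(z,S)$ be the component of $z$ in $S\cup\{z\}$, with $z$ deleted. A candidate $x$ is *certified* if some feature $z\notin C\setminus\{x\}$ has the pair $(z,\Gamma(z,C\setminus\{x\}))$ recorded as dependent.

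If $S$ contains all direct causes and $z\notin S$, then $\mathcal I(z,S,Y)$. Theorem 3 then gives
$$\mathcal I(z,\Gamma(z,S),Y).\tag{1}$$
Taking $S=C\setminus\{x\}$ shows that a certified feature is a direct cause. Thus line 6 is sound under weak faithfulness. The example in Section 1 is the case $\Gamma=\emptyset$.

The next theorem shows that (1) is the only constraint that weak faithfulness adds.

**Theorem 10.** *A history with current candidate set $S$ agrees with some weakly faithful distribution iff no removed feature $z$ has $(z,\Gamma(z,S))$ recorded as dependent. In that case, the distribution can be chosen to have exactly $S$ as its direct causes.*

**Corollary 11.** *Consider a history that agrees with a weakly faithful distribution. Its next pair $(x,Z)$ is redundant for weakly faithful distributions iff $Z\cup\{x\}$ is I-decomposable or $x$ is certified. Hence Algorithm 1 returns the direct causes and never performs a redundant test.*

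The saving from the new rule can be exponential.

**Proposition 12.** *For every $k\ge2$, there is a weakly faithful distribution with $2k$ features on which Algorithm 1 performs $O(k^2)$ tests in line 7. Without line 6, it performs at least $k2^{k-1}$.*

## 5 Beyond Minimal Separators

Some discovery methods report separators that are not minimal. We therefore ask when an arbitrary list of statements implies another one. With outcome statements alone, the problem is easy.

Given statements $\mathcal I(A_i,Z_i,Y)$, set $B_i=Z_i$ and $U_i=Z_i\cup A_i$. Draw an edge $i\to j$ whenever $B_i\subseteq U_j$. While some strongly connected component has unequal sets $B_i$, replace each of them by their intersection and update the edges. Each round shrinks a set, so this takes polynomial time.

**Theorem 13.** *The statements imply $\mathcal I(A,Z,Y)$ for positive distributions iff, at termination, $B_i\subseteq Z$ and $Z\cup A\subseteq U_i$ for some $i$.*

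One I-decomposition changes the answer.

**Theorem 14.** *Let $\mathcal P$ be any class of distributions, discrete or not, that contains the weakly faithful distributions with finitely many states. The following problem is undecidable.*

*The input consists of one statement $\mathcal I(L,\emptyset,R)$ with $L,R\subseteq X$, a list of statements $\mathcal I(x,Z,Y)$ with $|Z|\le2$, and one further statement $\sigma$ of the latter form. The question is whether every member of $\mathcal P$ that satisfies the marginal statement and the list also satisfies $\sigma$.*

For positive distributions, and for weakly faithful ones, the false implications can be enumerated. One tries all numbers of states and applies the decision procedure for real arithmetic (Tarski 1951). So no recursively enumerable set of rules is sound and complete for this problem over either class.

The proof uses the premises of Theorem 3 itself. Suppose that $\mathcal I(a,\{a',b\},Y)$ holds and that $\{a,a'\}$ is independent of $b$. Theorem 3 discards $b$. However, the premises also say that $\Pr(Y\mid a,b)$ is obtained from $\Pr(Y\mid a',b)$ by an averaging operator that does not depend on $b$. Operators from the two independent groups commute, so their products behave like two stacks. Two stacks can simulate a Turing machine.

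## 6 Conclusion

We identified all tests that adjacency search can skip, given its earlier results and the marginal independences of the features. One rule suffices for positive distributions, and two suffice under weak faithfulness. No effective rule set is complete once separators may be non-minimal.

These results assume exact tests and do not count the cost of learning $\mathcal K$, which requires no predictions. We have not determined the complete rules when the numbers of states are fixed, or when the distribution is assumed to be canonical, that is, perfectly mapped by a causal graph.

## Appendix: Proofs

All densities are relative to the uniform distribution, so marginals are obtained by averaging. We write $\mu_T$ for the marginal of $\mu$ on the features $T$. Constructed outcomes take the values $\pm1$.

### Proof of Theorem 6

**(a)** Rank the sets $B$ by increasing conditional entropy $H(Y\mid B)$. Break ties by increasing size, and then arbitrarily. For $B\subseteq W$ we have $H(Y\mid B)\ge H(Y\mid W)$, with equality iff $\mathrm{MB}(W)\subseteq B$. Hence $c_\rho(W)=\mathrm{MB}(W)$.

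**(b)** Write $c=c_\rho$, and let each feature range over $\mathbb Z_{2n}$.

Among the real functions of $W$, let $\mathrm{Low}_W$ be the span of the functions of proper subsets. Its orthogonal complement $\mathrm{Top}_W$ consists of the functions whose average over any one feature is zero. The functions of $W$ decompose as $\bigoplus_{T\subseteq W}\mathrm{Top}_T$ (Hoeffding 1948). Consequently, a consistent family of marginals on the proper subsets of $W$ has a unique extension in $\mathrm{Low}_W$, which depends linearly on the family. Adding an element of $\mathrm{Top}_W$ preserves these marginals.

*A surjective map.* For $B\ne\emptyset$, let $g_B=1$ when the sum of the features in $B$ lies in $\{0,\dots,n-1\}$ modulo $2n$, and let $g_B=-1$ otherwise. Then $g_B\in\mathrm{Top}_B$. For a function $g$ of $B$, define $\Lambda_g:\mathrm{Top}_B\to\mathrm{Low}_B$ by letting $\Lambda_gh$ be the orthogonal projection of $gh$. We claim that $\Lambda_{g_B}$ is onto.

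Every $\alpha\in\mathrm{Low}_B$ satisfies
$$\sum_{e\in\{0,1\}^B}(-1)^{|e|}\alpha(s+e)=0\qquad\text{for all }s\in\mathbb Z_{2n}^B.$$
So if $\alpha$ vanishes wherever the coordinate sum lies in $|B|$ consecutive residues, it also vanishes on the next residue, and hence everywhere.

Let $\beta\in\mathrm{Low}_B$ be orthogonal to the image of $\Lambda_{g_B}$. Then $g_B\beta\in\mathrm{Low}_B$. Each of $\beta\pm g_B\beta$ lies in $\mathrm{Low}_B$ and vanishes on $n$ consecutive residues, so both are zero. Thus $\beta=0$, which proves the claim.

By continuity, $\Lambda_g$ has a uniformly bounded right inverse for $g$ near $g_B$. If $|B|<n$, it also has a nonzero kernel, since $\mathrm{Top}_B$ accounts for a fraction $(1-\frac1{2n})^{|B|}>\frac12$ of the total dimension.

*The induction.* Let $\delta>0$ be small and put $\epsilon_B=\delta^{\rho(B)}$. Constants in $O(\cdot)$ do not depend on $\delta$. By induction on $|W|$, we construct two consistent families of marginals $\mu_W$ and $\nu_W$ such that:

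- $\mu_W=1+O(\delta)$, and $\mu_W$ is the product of its marginals on the components of $W$;
- if $W\in\mathcal K$, then $\mu_W\ne\mu_T\mu_{W\setminus T}$ whenever $\emptyset\ne T\subsetneq W$;
- $\nu_W=f_{c(W)}\mu_W$, where $f_\emptyset=0$ and each other $f_B$ is a function of $B$ of the form $\epsilon_B(g_B+O(\delta))$.

Start with $\mu_\emptyset=1$ and $\nu_\emptyset=0$. For $W\neq\emptyset$, let $\bar\mu,\bar\nu\in\mathrm{Low}_W$ extend the marginals already built. Then $\bar\mu=1+O(\delta)$.

*Case 1: $c(W)$ is $W$ or $\emptyset$.* If $W\notin\mathcal K$, let $\mu_W$ be the product over the components of $W$. Its marginal on $T\subsetneq W$ is $\mu_T$, because both equal the product over the components of $T$. If $W\in\mathcal K$, let $\mu_W=\bar\mu+h$, where $h\in\mathrm{Top}_W$ is $O(\delta)$ and avoids the finitely many values that give a product.

If $c(W)=\emptyset$, then $c$ is empty on all subsets of $W$, and we put $\nu_W=0$. If $c(W)=W$, then all proper subsets have larger rank, so $\bar\nu=O(\delta\epsilon_W)$. We put $\nu_W=\bar\nu+\epsilon_Wg_W$ and $f_W=\nu_W/\mu_W$.

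*Case 2: $B=c(W)$ and $A=W\setminus B$ are both nonempty.* Here $W\in\mathcal K$. Consider $\bar\nu-f_B\bar\mu$.

- Its average over any $a\in A$ is zero, since $c(W\setminus\{a\})=B$.
- Its average over any $b\in B$ is $O(\delta\epsilon_B)$, since $c(W\setminus\{b\})$ has larger rank than $B$ and $g_B$ averages to zero.

Its projection $r$ on $\mathrm{Low}_W$ therefore lies in $\mathrm{Low}_B\otimes\mathrm{Top}_A$ and is $O(\delta\epsilon_B)$. With $g=f_B/\epsilon_B$, the equation
$$(\Lambda_g\otimes\mathrm{id})h=r/\epsilon_B$$
has a solution $h=O(\delta)$ in $\mathrm{Top}_B\otimes\mathrm{Top}_A=\mathrm{Top}_W$. The kernel is nonzero, so we can also avoid the finitely many values that give a product. Put $\mu_W=\bar\mu+h$ and $\nu_W=f_B\mu_W$. The projection of $\nu_W$ on $\mathrm{Low}_W$ is $\bar\nu$, so $\nu_W$ has the required marginals.

For small $\delta$, the function $\mu_X+Y\nu_X$ is a positive density whose connected sets are $\mathcal K$. It has $\mathbb E[Y\mid W]=f_{c(W)}$. When $c(W)\neq\emptyset$, this function depends on every feature of $c(W)$, because $g_{c(W)}$ does. ∎

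### A Lemma on Cycles

**Lemma 15.** *Let $B_i\subseteq U_i\subseteq X$, and write $i\to j$ if $B_i\subseteq U_j$.*

*(a) If a positive distribution has $\mathrm{MB}(U_i)\subseteq B_i$ for all $i$, then $\mathrm{MB}(U_i)$ is constant along every closed walk.*

*(b) If $B_i$ is constant along every closed walk, then some ranking has $c_\rho(W)=B_i$ whenever $B_i\subseteq W\subseteq U_i$, and $c_\rho(W)=W$ for all other $W$.*

*Proof.* (a) Take $\rho$ from Theorem 6(a). An edge $i\to j$ gives $\mathrm{MB}(U_i)\subseteq U_j$, so $\rho(\mathrm{MB}(U_j))\le\rho(\mathrm{MB}(U_i))$. Along a closed walk these ranks are equal.

(b) Let $c$ be the required map. If $W$ lies in the intervals $i$ and $j$, then $i\to j\to i$, so $B_i=B_j$. Thus $c$ is well defined, and it fixes each of its values. For distinct values $B,B'$ of $c$, write $B\prec B'$ if $B\subseteq W$ for some $W$ with $c(W)=B'$.

Suppose that $\prec$ has a cycle, with steps $B^{k-1}\subseteq W^k$ and $c(W^k)=B^k$. Call step $k$ *indexed* if $W^k$ lies in some interval $i_k$. At any other step, $B^{k-1}\subsetneq B^k$, so some step is indexed.

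For cyclically consecutive indexed steps $k$ and $l$, we have $B_{i_k}\subseteq B^{l-1}\subseteq U_{i_l}$. The indices thus form a closed walk, and $B_{i_k}=B_{i_l}$. Then $B^{l-1}$ lies in the interval $i_l$. This gives $B^{l-1}=c(B^{l-1})=B^l$, a contradiction.

Hence we can rank the values of $c$ so that $B\prec B'$ implies $\rho(B')<\rho(B)$. Rank all other sets after them. Then $c_\rho=c$. ∎

### Proof of Theorem 7

List the pairs as $(x_i,Z_i)$, and put $B_i=Z_i$ and $U_i=Z_i\cup\{x_i\}$.

Condition 1 is necessary by Theorem 3. Along a cycle, Lemma 15(a) gives a common set $B=\mathrm{MB}(U_i)\subseteq Z_i$. This set is a separator for each $x_i$ on the cycle, so minimality gives $Z_i=B$. Hence condition 2 is necessary.

Conversely, condition 2 and Lemma 15(b) give a ranking with $c_\rho(U_i)=Z_i$ and $c_\rho(W)=W$ for all other $W$. By condition 1, Theorem 6(b) applies. In the resulting distribution, $\mathcal I(A,Z,Y)$ holds iff $Z\cup A=U_i$ and $Z=Z_i$ for some $i$. These separators are minimal because no two for the same feature are nested. ∎

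### Proof of Corollary 8

Let $x_1,\dots,x_m$ be the features removed in a history, in order of removal, with separators $Z_i$. Then
$$|Z_1|\le\dots\le|Z_m|,\qquad Z_i\cap\{x_1,\dots,x_i\}=\emptyset,\qquad Z_i\cup\{x_i\}\in\mathcal K.\tag{2}$$

Give $x_i$ weight $i$, and give every other feature weight $m+1$. Consider an edge $i\to j$ with $Z_i\ne Z_j$. If $x_j\notin Z_i$, then $Z_i\subsetneq Z_j$. If $x_j\in Z_i$, then $j>i$ and $|Z_j|\ge|Z_i|$. So $Z_i$ omits some member of $Z_j$, and that member is heavier than $x_j$. In both cases $Z_i$ has smaller total weight than $Z_j$. Hence condition 2 of Theorem 7 holds.

It follows that every history agrees with a positive distribution. If $Z\cup\{x\}\in\mathcal K$, both answers extend the history, so the pair is not redundant. Otherwise Theorem 3 forces dependence. ∎

### Proof of Theorem 10

Under weak faithfulness, $S$ contains all direct causes. The condition is therefore necessary by (1).

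For sufficiency, use the notation of (2) and put $\Gamma_i=\Gamma(x_i,S)$. Every subset of $S$ with fewer than $|Z_i|$ members was recorded as dependent for $x_i$. The hypothesis therefore gives $|\Gamma_i|\ge|Z_i|$. Also, $\Gamma_i\cup\{x_i\}\in\mathcal K$.

*Models.* A *model* makes each feature a possibly empty tuple of $\pm1$ bits. It specifies a positive density $\mu$ and a real function $f$ of the features $S$. Write $f[T]=\mathbb E_\mu[f\mid T]$. We require:

- **(M1)** Every $\mu_T$ factorizes over the components of $T$ in $\mathcal K$.
- **(M2)** $f[Z_j\cup\{x_j\}]=f[Z_j]$ for all $j$.

Two models can be placed side by side on independent bits, as in the product construction of Geiger and Pearl (1993). Both the sum and the product of their functions then give a model, because conditional expectations add and multiply accordingly. We will build one model for each recorded dependence and then add them up.

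A *parity on $W$*, written $\chi_W$, is a product of one bit from each feature of $W$. Call $W$ *small* if $|W|\le|Z_j|$ for all $x_j\in W$. Subsets of small sets are small, and each $Z_i$ is small by (2).

**Claim.** *Every small set $W$ has a model with the following properties.*

- *(i) $f[W]=\chi_W$, and $f[T]=0$ whenever $|T|<|W|$.*
- *(ii) If $W\subseteq S$, then $\mu=1$ and no removed feature has bits. Otherwise, let $x_i$ be the earliest removed feature in $W$. Then $x_1,\dots,x_{i-1}$ have no bits, and $\mu_T=1$ whenever $|T|\le|Z_i|$.*

For $W\subseteq S$, take $\mu=1$ and $f=\chi_W$. For the other sets, we use downward induction on $i$ and the following step.

*The extension step.* Let $x=x_i$ be the earliest removed feature in a set $W$. Write $Z=Z_i$, $\Gamma=\Gamma_i$ and $W'=W\setminus\{x\}$. We assume only that
$$W'\text{ is small},\qquad Z\not\subseteq W,\qquad\Gamma\not\subseteq W.\tag{3}$$
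This holds in particular when $W$ is small.

Take independent models $(\mu^1,f^1)$ for $W'$ and $(\mu^2,f^2)$ for $Z$, and put $\mu^0=\mu^1\mu^2$. By (ii), the features $x_1,\dots,x_i$ have no bits so far, and $\mu^0_T=1$ whenever $|T|\le|Z|$.

Give $x$ one bit $\xi$. Give each feature of $\Gamma$ two new bits, forming two parities $\theta$ and $\tau$ on $\Gamma$. With $\chi_Z=f^2[Z]$, define
$$f=\theta f^1+(1+\tau)f^2,$$
$$\mu=\mu^0+\delta\xi\Big(\theta\mu^0+(1-\tau)\,f^1[Z]\,\chi_Z\,\mu^0_{X\setminus Z}\Big),$$
where $\delta>0$ is small enough that $\mu>0$.

If $x\notin T$, then $\mu_T=\mu^0_T$. If $x\in T$, then
$$\mu_T=\mu^0_T+\delta\xi\Big(\mathbf 1_{\Gamma\subseteq T}\,\theta\mu^0_T+\mathbf 1_{Z\subseteq T}\,(1-\mathbf 1_{\Gamma\subseteq T}\,\tau)\,f^1[Z]\,\chi_Z\,\mu^0_{T\setminus Z}\Big).\tag{4}$$
Here we used that the bits of $\chi_Z$ occur in no other factor of the last term.

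Let $K$ be the component of $x$ in $T$. Each of $\Gamma$ and $Z$ lies in $K$ if it lies in $T$. So (4) is a function of $K$ times $\mu^0_{T\setminus K}$, which proves (M1). Equation (4) also gives (ii).

Now suppose that $\Gamma\not\subseteq T$. Averaging over a feature of $\Gamma\setminus T$ makes $\theta$ and $\tau$ independent uniform signs. Since $(1+\tau)(1-\tau)=0$, we get
$$(f\mu)_T=\mu^0_T\big(f^2[T]+\mathbf 1_{x\in T}\,\delta\xi f^1[T]\big).\tag{5}$$

We check (M2) for each $j$.

- If $j<i$, then $x_j$ has no bits.
- If $j>i$, then $x\notin Z_j\cup\{x_j\}$. After averaging over $\xi$, we have a sum of products of independent models.
- If $j=i$ and $\Gamma\subseteq Z$, then $\Gamma=Z$. By (M1), $Z\cup\{x\}$ is independent of $S\setminus Z$. This gives (M2), since $f$ is a function of $S$.
- If $j=i$ and $\Gamma\not\subseteq Z$, take $T=Z\cup\{x\}$. Equations (4) and (5) give $\mu_T=1+\delta\xi f^1[Z]\chi_Z$ and $(f\mu)_T=\chi_Z+\delta\xi f^1[Z]$. Their ratio is $f[T]=\chi_Z$, which does not depend on $x$.

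So we have a model. By (3), (4) and (5), it satisfies
$$f[W]=f^2[W']+\delta\xi\chi_{W'}.\tag{6}$$
The two terms use disjoint bits, so $f[W]$ depends on every feature of $W$.

If $W$ is small, then $|W'|<|Z|$, and the first term of (6) vanishes. For $|T|<|W|$, equation (5) applies, and both of its terms vanish by (i) for the two earlier models. Dividing $f$ by $\delta$ gives (i) and proves the Claim.

*Witnessing the dependences.* For each $s\in S$, take the model for $\{s\}$. In it, $f[T]$ depends on $s$ whenever $s\in T$.

Next let $(z,T)$ be recorded as dependent, where $z$ is a removed feature. Put $W=T\cup\{z\}$. All members of $W$ were candidates at depth $|T|$, so $|Z_j|\ge|W|-1$ for every $x_j\in W$. Let $x_i$ be the earliest removed feature in $W$. Then $W\setminus\{x_i\}$ is small, and there are three cases.

- If $\Gamma_i\subseteq W$, then $W=\Gamma_i\cup\{x_i\}$. Hence $(z,T)=(x_i,\Gamma_i)$, which the hypothesis excludes.
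- If $Z_i\subseteq W$, then $W=Z_i\cup\{x_i\}$. Since $(x_i,Z_i)$ was recorded as independent, $z\in Z_i$. The model for $Z_i$ has $f[W]=\chi_{Z_i}$, which depends on $z$.
- Otherwise (3) holds, and (6) gives a model in which $f[W]$ depends on $z$.

For each $K\in\mathcal K$, take also the model $\mu=1+\chi_K/2$, $f=0$, in which $K$ is connected.

Place all these models side by side, and let $f$ be the sum of their functions. Set $\mathbb E[Y\mid X]=\eta f$ for a small $\eta>0$. Dependences cannot cancel, because the summands use disjoint bits. Thus the connected sets are exactly $\mathcal K$, and all records are true. The direct causes are exactly $S$, and none of them has a separator. ∎

### Proof of Corollary 11

Both rules were shown to be sound. Suppose that neither applies.

Recording $(x,Z)$ as dependent changes neither the candidate set nor the records of removed features, so the condition of Theorem 10 still holds. Recording it as independent makes the candidate set $C\setminus\{x\}$, and the condition then holds because $x$ is not certified. Both answers are therefore possible. ∎

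### Proof of Proposition 12

Take features $a_1,\dots,a_k,z_1,\dots,z_k$. Let $\mathcal K$ consist of the singletons and all nonempty sets that contain $a_j$ whenever they contain $z_j$.

Consider the history through depth 1 whose only independent pairs are the $(z_j,\{a_j\})$. Its candidate set is $S=\{a_1,\dots,a_k\}$. The set $\Gamma(z_j,S)=S$ is too large to have been recorded. By Theorem 10, the history agrees with a weakly faithful distribution whose direct causes are $S$.

We have $\Gamma(z_j,S\setminus\{a_j\})=\emptyset$, and $(z_j,\emptyset)$ is recorded as dependent. So every $a_j$ is certified after depth 1, by which time $O(k^2)$ tests have been made. Without line 6, all pairs $(a_j,Z)$ with $Z\subseteq S\setminus\{a_j\}$ are tested. ∎

### Proof of Theorem 13

In a positive distribution that satisfies the statements, Lemma 15(a) shows that every round preserves $\mathrm{MB}(U_i)\subseteq B_i$. If $B_i\subseteq Z$ and $Z\cup A\subseteq U_i$, then $\mathrm{MB}(Z\cup A)=\mathrm{MB}(U_i)\subseteq Z$. So the criterion is sufficient.

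At termination, Lemma 15(b) applies. Realize its ranking by Theorem 6(b), with all nonempty sets connected. This distribution satisfies the given statements, and it satisfies $\mathcal I(A,Z,Y)$ only when the criterion holds. ∎

### Proof of Theorem 14

We use the following standard fact (Rogers 1967). No decidable set contains all Turing machines that halt and accept on a blank tape while excluding all that halt and reject. The device of running a deterministic machine in both directions is due to Post (1947). Building a finite counterexample from a finite class of words follows the semigroup literature (Gurevich and Lewis 1984).

**Step 1: Stack systems.** A *stack system* has disjoint finite alphabets $L$ and $R$, start letters $\ell\in L$ and $r\in R$, a set of *null pairs* in $L\times R$, and a set of *moves* $[a\triangleright a'\mid b]$. In a move, $a$ and $a'$ belong to one alphabet and $b$ to the other. Write $a\triangleright a'$ if such a move exists. We require that $a\triangleright a'$ and $a'\triangleright a$ never both hold. In particular, $a\neq a'$ in every move.

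A *configuration* is a pair $(u,v)$ of nonempty words over $L$ and $R$, whose last letters are its *tops*. When $b$ is a top, the move $[a\triangleright a'\mid b]$ may replace a suffix $a$ of the other word by $aa'$, or a suffix $aa'$ by $a$.

Let $\mathcal C$ be the set of configurations reachable from $(\ell,r)$. The system is *accepting* if the tops of some member of $\mathcal C$ form a null pair. It is *rejecting* if it is not accepting and $\mathcal C$ is finite.

**Lemma 16.** *From a deterministic Turing machine, one can compute a stack system that is accepting if the machine accepts the blank tape, and rejecting if the machine halts and rejects it.*

*Proof.* First simulate the Turing machine by a deterministic machine with a finite control and two stacks, whose bottom markers are $\ell$ and $r$. The control holds the scanned symbol. To move the head, the machine pushes the written symbol on one stack and then pops the other, first pushing a blank on it if it holds only its marker. Tag each stack letter with its height modulo 3, and call the tagged letters and the markers *tape letters*.

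No two consecutive steps are pops. So along any run, the total height never falls more than one below its initial value.

Each step on the left stack is described by a *transition* $t=(p,a,a',p')$. It joins the machine configurations $(p,ua,v)$ and $(p',uaa',v)$, in one direction or the other, for all $u$ and $v$. The tag of $a'$ is one more than that of $a$. Right transitions are symmetric.

Let $\mathcal G$ be the set of machine configurations joined to the initial one by steps in either direction. Suppose that the machine halts in configuration $\kappa$. By determinism, the set of configurations that lead to $\kappa$ is closed under steps in both directions. So every member of $\mathcal G$ leads to $\kappa$. It follows that $\mathcal G$ has bounded height and is finite, and that $\kappa$ is its only halting configuration.

We now remove the control. Each alphabet consists of the tape letters of its side, a copy ($p_L$ or $p_R$) of each control state $p$, and one letter for each transition of the opposite side. There are three kinds of moves.

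1. The move $[\ell\triangleright p^0_L\mid r]$, where $p^0$ is the initial state.
2. The moves $[a\triangleright p_L\mid p_R]$ and $[b\triangleright p_R\mid p_L]$, for all states $p$ and all tape letters $a\in L$ and $b\in R$.
3. For each left transition $t=(p,a,a',p')$ and each tape letter $b\in R$, the moves
$$[b\triangleright t\mid p_L],\quad[a\triangleright p_L\mid t],\quad[a\triangleright a'\mid t],\quad[a'\triangleright p'_L\mid t],\quad[b\triangleright t\mid p'_L].$$
Right transitions have the mirror images of these moves.

The null pairs are $(p_L,p_R)$ for accepting states $p$. The requirement on $\triangleright$ holds because tags increase modulo 3 and nothing is pushed on a state or transition letter.

Moves of the second kind carry the state between the stacks. The five moves of the third kind, applied in order, turn $(uap_L,v)$ into $(uaa'p'_L,v)$. So every machine step can be simulated, and an accepting machine gives an accepting system.

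For the rejecting case, define the *codes* of a machine configuration $(p,u,v)$ to be:

- $(up_L,v)$, $(up_L,vp_R)$ and $(u,vp_R)$;
- $(up_L,vt)$, for a left transition $t$;
- $(u,vt)$, for a left transition $t=(p_1,a,a',p_2)$ such that $(p,\text{top of }u)$ is $(p_1,a)$ or $(p_2,a')$;
- the mirror images of the last two forms;
- $(\ell,r)$, if $(p,u,v)$ is the initial configuration.

Inspecting the three kinds of moves shows that a move turns a code into a code of the same machine configuration. The only exception is $[a\triangleright a'\mid t]$, which yields a code of the configuration at the other end of $t$. Hence $\mathcal C$ consists of codes of members of $\mathcal G$. If the machine rejects, there are finitely many such codes, and none has null tops. ∎

**Step 2: The statements.** The features are the letters in $L\cup R$, together with a feature $z$ that appears in no statement. The premises are:

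- $\mathcal I(L,\emptyset,R)$;
- $\mathcal I(a,\{a',b\},Y)$ for every move $[a\triangleright a'\mid b]$;
- $\mathcal I(a,\emptyset,Y)$ and $\mathcal I(b,\{a\},Y)$ for every null pair $(a,b)$.

The statement $\sigma$ is $\mathcal I(\ell,\{r\},Y)$.

**Step 3: An accepting system forces $\sigma$.** Take any distribution that satisfies the premises, and any bounded measurable $g$ with $\mathbb Eg(Y)=0$. Put $F=\mathbb E[g(Y)\mid L,R]$. For $a\in L$ and $b\in R$, define operators on functions of $L\cup R$ by
$$P_a=\mathbb E[\,\cdot\mid a,R],\qquad Q_b=\mathbb E[\,\cdot\mid L,b].$$
Since $L$ and $R$ are independent,
$$P_aQ_b=Q_bP_a=\mathbb E[\,\cdot\mid a,b].$$
Indeed, this holds for a function of $L$ times a function of $R$, and such products span a dense subspace of $L^2$.

Assign to the configuration $(a_1\cdots a_j,\ b_1\cdots b_k)$ the value
$$P_{a_1}\cdots P_{a_j}\,Q_{b_1}\cdots Q_{b_k}F.$$
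For a move $[a\triangleright a'\mid b]$ on the left, the premise gives $\mathbb E[g(Y)\mid a,a',b]=P_{a'}Q_bF$. Conditioning on $a,b$ yields
$$P_aQ_bF=P_aP_{a'}Q_bF.$$
Every $P$ commutes with every $Q$, so the move preserves the value. The same holds for moves on the right.

A configuration with null tops $(a,b)$ has value zero, because $P_aQ_bF=0$. In an accepting system, the value $\mathbb E[g(Y)\mid\ell,r]$ of the start configuration is therefore zero for every $g$. This implies $\sigma$.

**Step 4: A rejecting system has a counterexample.** Let $N$ bound the lengths of the words in $\mathcal C$. Take a $\pm1$ bit $\xi_w$ for every nonempty word $w$ of length at most $N$ over $L$ or over $R$. The feature $a$ is the tuple of the bits whose words end in $a$.

For $a\triangleright a'$, and for letters $a,b$ from opposite alphabets, define
$$\phi_{aa'}=\epsilon\sum_{\substack{w\text{ ends in }a\\|w|<N}}\xi_w\xi_{wa'},\qquad M_{ab}=\eta\sum_{\substack{(u,v)\in\mathcal C\\\text{with tops }\{a,b\}}}\epsilon^{-|u|-|v|}\,\xi_u\xi_v.$$
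For a move $m=[a\triangleright a'\mid b]$, put
$$\psi_m=\phi_{aa'}M_{a'b}-M_{ab}.$$

The average of $\psi_m$ over $a$ or over $b$ is zero, since each of its monomials contains exactly one bit of that feature. Its average over $a'$ is also zero. To see this for a left move, note that the first term averages to
$$\eta\sum\epsilon^{-|w|-|v|}\xi_w\xi_v,$$
summed over $w$ ending in $a$ and $v$ ending in $b$ with $(wa',v)\in\mathcal C$. For such words, $(wa',v)\in\mathcal C$ iff $(w,v)\in\mathcal C$. So this sum equals $M_{ab}$. Right moves are symmetric.

Now let
$$\mu=\Big(1+\sum_{a\triangleright a'\text{ in }L}\phi_{aa'}\Big)\Big(1+\sum_{b\triangleright b'\text{ in }R}\phi_{bb'}\Big),\qquad\nu=\sum_{a\in L,\ b\in R}M_{ab}+\sum_m\psi_m.$$
Choose $\epsilon>0$ so that $\mu>0$, and then $\eta>0$ so that $|\nu|<\mu$. Let $z$ take the values $\pm1$, give the features the density $\mu+z\nu$, and set $\mathbb E[Y\mid X]=z/2$. This distribution is positive. Its only direct cause is $z$, which has no separator, so it is weakly faithful. It satisfies $\mathcal I(L,\emptyset,R)$.

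Each of the terms $\phi$, $M$ and $\psi$ averages to zero over any feature that it involves. For a move $m=[a\triangleright a'\mid b]$, the requirement on $\triangleright$ ensures that $\phi_{aa'}$ is the only $\phi$-term, and $\psi_m$ the only $\psi$-term, within $\{a,a',b\}$. So the marginal density of $a,a',b,z$ is
$$1+\phi_{aa'}+z(M_{ab}+M_{a'b}+\psi_m)=(1+\phi_{aa'})(1+zM_{a'b}).$$
Thus $\mathbb E[Y\mid a,a',b]=M_{a'b}/2$, and the premise for $m$ holds.

Similarly, $\mathbb E[Y\mid a,b]=M_{ab}/2$ for all $a\in L$ and $b\in R$. This is zero for null pairs, so their premises hold. However, $M_{\ell r}$ contains the monomial $\xi_\ell\xi_r$ with a nonzero coefficient, so $\sigma$ fails.

By Steps 3 and 4 and Lemma 16, a decision procedure for the implication would separate accepting from rejecting Turing machines, which is impossible. ∎
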